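\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathbb T}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp error estimates and the critical weight for the weighted nonlocal Laplacian on random point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the uniform error of the weighted nonlocal Laplacian (WNLL) with bandwidth $\delta$, $n$ unlabeled points and $m$ labeled points on a $k$-dimensional manifold. For $k\ge3$ the error is $O(\delta)$ as soon as $n\delta^k\ge C\ln n$, which is the order of the connectivity threshold. We identify the term of order $\delta$, including its boundary layer. For classification, a critical constant in the scaling $\mu\sim n/m$ of the weight removes this term away from the labeled region. The error there is $O((\ln n/n)^{2/(k+2)}+(\ln n/m)^{2/(k+1)})$.
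\end{abstract}

\section{Introduction}

This paper concerns the accuracy of WNLL on random data. The method, introduced in \cite{SOZ}, extends a function $b$ from a finite labeled set $S\subset\mathbb R^d$ to a finite unlabeled set $P\subset\mathbb R^d$. It modifies the graph Laplacian method \cite{ZGL} by multiplying the edges that end at labeled points by a weight $\mu$. This suppresses the spikes that appear when $m=|S|$ is much smaller than $n=|P|$, although it does not suffice when $m$ stays bounded \cite{CS}.

For uniform samples of a closed $k$-dimensional manifold, Shi, Wang and Osher \cite{SWO} bounded the uniform error by $C\delta$, where $\delta$ is the bandwidth, under a condition that amounts to $\mu\gtrsim n/m$. Their proof requires $n\delta^{2k+6}\gtrsim\ln n$. For the unweighted method on Euclidean domains, Calder, Slep\v cev and Thorpe \cite{CST} obtained a sampling error of order $\delta^{-1}(\ln n/(n\delta^k))^{1/2}$. This is $O(\delta)$ only if $n\delta^{k+4}\gtrsim\ln n$, and they ask what happens closer to the connectivity threshold \cite[Remark 2.8]{CST}. For eigenpairs on manifolds, energy methods give the sampling error $(n\delta^k)^{-1/2}$ and the rate $n^{-2/(k+4)}$ \cite{GLV,Div}. Divol \cite{Div} expects a further factor $\delta$ for eigenfunctions in $L^2$.

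The closest results for sparse graphs are those of Armstrong and Venkatraman. For Euclidean Poisson clouds of fixed supercritical intensity, they proved first order $L^2$ estimates for the Dirichlet problem \cite{AV1} and interior pointwise estimates for eigenfunctions \cite{AV2}, with constants depending on the intensity. Second order accuracy is known for continuum nonlocal models with specially designed boundary terms \cite{ZS,MS}.

We show that for $k\ge3$ the sampling error of WNLL due to $P$ is $O(\delta(\ln n/(n\delta^k))^{1/2})$. The bound is uniform up to the labeled region, and it holds on curved manifolds whenever $n\delta^k\ge C\ln n$. We also determine the bias, and show that it can be reduced to second order without locating the boundary.

\subsection{Main Result}

We use the model of \cite{SWO}. Let $\D\subset\M$ be the labeled region, $S\subset\D$, and $\Omega=\M\setminus\D$. The WNLL solution equals $b$ on $S$ and satisfies
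\begin{equation}\label{eq:wnll}
\sum_{y\in P}R_\delta(x,y)(u_\delta(x)-u_\delta(y))+\mu\sum_{y\in S}K_\delta(x,y)(u_\delta(x)-b(y))=0,\qquad x\in P.
\end{equation}
Here $R_\delta(x,y)=\delta^{-k}R(|x-y|^2/4\delta^2)$, and $K_\delta$ is defined from $K$ in the same way. The target is the continuous function $u$ with
\[
\Delta_\M u=0\ \text{ in }\Omega,\qquad u=b\ \text{ on }\D .
\]

\begin{assumption}\label{ass}\rm\
\begin{itemize}
\item $\M\subset\mathbb R^d$ is a smooth, closed, connected manifold of dimension $k\ge2$, and $\D$ is the closure of an open subset with smooth nonempty boundary. The function $b$ is Lipschitz and $u|_{\overline\Omega}\in C^3(\overline\Omega)$.
\item $R,K\in C^2([0,\infty))$ are nonnegative and supported in $[0,1]$ and $[0,r_0]$, respectively. For some $\delta_0>0$, $R\ge\delta_0$ on $[0,1/2]$ and $K\ge\delta_0$ on $[0,2]$.
\item $P$ consists of $n\ge2$ independent uniform points of $\M$.
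\end{itemize}
\end{assumption}

The $C^3$ bound is also used in the proof in \cite{SWO}. It holds if $b|_{\partial\D}$ is smooth. Assumption~\ref{ass} is in force throughout. Set
\[
\eta^2=\frac{\ln n}{n\delta^k}\ \ (k\ge3),\qquad \eta^2=\frac{\ln n\,\ln(1/\delta)}{n\delta^2}\ \ (k=2),\qquad \e=\delta(\delta+\eta).
\]
Constants $c,C>0$ never depend on $n,m,\delta,\mu$ or the samples. \emph{With high probability} (w.h.p.) means the following: for every $\gamma>0$ there are $c,C$ such that, whenever $\delta,\eta\le c$, the statement holds with probability at least $1-n^{-\gamma}$. In particular $\delta^{-1}\le n$, and union bounds over $n^C$ such statements are allowed.

\begin{theorem}\label{thm:first}
Fix $\lambda_0>0$. W.h.p., for every finite $S\subset\D$ and every $\mu>0$ such that
\begin{equation}\label{eq:mu}
\mu\sum_{y\in S}K_\delta(x,y)\ge\lambda_0\sum_{y\in P}R_\delta(x,y),\qquad x\in P\cap\D,
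\end{equation}
the system \eqref{eq:wnll} has a unique solution, and $\max_P|u_\delta-u|\le C\delta$.
\end{theorem}

For $k\ge3$ this replaces $n\delta^{2k+6}\gtrsim\ln n$ by $n\delta^k\gtrsim\ln n$, the scale below which random geometric graphs have isolated vertices \cite{Pen}. Condition \eqref{eq:mu} is that of \cite{SWO}, imposed only on $\D$ and with an arbitrary constant.

The term of order $\delta$ is governed by a problem on the line. Let
$R_1(s)=\int_{\mathbb R^{k-1}}R((s^2+|y|^2)/4)\dd y$, define $K_1$ likewise, and put
\[
\A\Theta(t)=\int R_1(s)(\Theta(t)-\Theta(t+s))\dd s,\quad U(t)=\int_t^\infty K_1,\quad a_0=\frac12\int s^2R_1(s)\dd s .
\]

\begin{theorem}\label{thm:layer}
For each $\lambda>0$ there are unique bounded continuous functions $Y_\pm$ such that $\Theta_+=\max(t,0)+Y_+$ and $\Theta_-=\min(t,0)+Y_-$ solve
\begin{equation}\label{eq:profile}
(\A+\lambda U)\Theta_+=0,\qquad(\A+\lambda U)\Theta_-(t)=\lambda\int_{-\infty}^0K_1(t-s)\,s\dd s .
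\end{equation}
They are Lipschitz, and there are $\beta\in(0,1]$ and $\alpha_\pm=\alpha_\pm(\lambda)\in\mathbb R$ with
\[
|Y_\pm(t)-\alpha_\pm1_{t>0}|+|Y_\pm'(t)|\le Ce^{-\beta|t|}\quad\text{a.e.}
\]
The function $\alpha_+$ is continuous and strictly decreasing. It has exactly one zero $\lambda_*=\lambda_*(k,R,K)$.
\end{theorem}

Let $\rho\in C^\infty(\M)$ be positive in $\Omega$, negative in the interior of $\D$, and equal to the signed distance to $\partial\D$ on a collar $\{|\rho|\le2\rho_0\}$. For $x\in\M$ we write $t=t(x)=\rho(x)/\delta$. For smooth $b$, choose $p_\pm\in C^\infty(\M)$, harmonic in $\Omega$, with
\[
p_+=\nabla\rho\cdot\nabla(u|_{\overline\Omega}),\qquad p_-=\nabla\rho\cdot\nabla b\qquad\text{on }\partial\D .
\]

\begin{theorem}\label{thm:second}
Let $b\in C^\infty(\D)$, and let $S$ consist of $m$ independent uniform points of $\D$, independent of $P$. Fix $\lambda,r>0$ and suppose that
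\[
\mu=\lambda\frac{|\D|}{|\M|}\frac nm,\qquad\eta_S:=\Big(\frac{\ln n}{m\delta^k}\Big)^{1/2}\le c .
\]
Then w.h.p., on all of $P$,
\begin{equation}\label{eq:global}
\big|u_\delta-u-\delta p_+Y_+(t)-\delta p_-Y_-(t)\big|\le C\delta(\delta+\eta+\eta_S).
\end{equation}
Moreover, with $u_1=\alpha_+p_++\alpha_-p_-$, on $P_r=\{x\in P:\dist(x,\D)\ge r\}$,
\begin{equation}\label{eq:interior}
|u_\delta-u-\delta u_1|\le C\delta(\delta+\eta+\eta_S^2).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
In Theorem~\ref{thm:second} let $k\ge3$ and
\[
\delta=\max\big\{(\ln n/n)^{1/(k+2)},\ (\ln n/m)^{1/(k+1)}\big\}.
\]
If $b$ is constant on each component of $\D$ and $\lambda=\lambda_*$, then w.h.p.\ $|u_\delta-u|\le C\delta^2$ on $P_r$. For any smooth $b$ and any $\lambda$, w.h.p.\ $|2u_\delta-u_{2\delta}-u|\le C\delta^2$ on $P_r$.
\end{corollary}

Indeed, here $\eta,\eta_S^2\le\delta$. The function $u_1$ does not depend on $\delta$, and in the first case it vanishes in $\Omega$. By comparison, the best bound available from \cite{SWO} is $n^{-1/(2k+6)}+m^{-1/k}$, up to logarithms.

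The error estimates follow from a maximum principle and a consistency theorem. Let $\nu$ be the measure giving mass $|\M|/n$ to each point of $P$, write $t^+=\max(t,0)$, and put
\[
Lf(x)=\int R_\delta(x,y)(f(x)-f(y))\dd\nu(y).
\]

\begin{theorem}\label{thm:max}
Fix $\lambda_1>0$ and $\beta\in(0,1]$. W.h.p., for every $V:P\to[0,\infty)$ with $V\ge\lambda_1$ on $P\cap\D$, the matrix $L+V$ has an inverse with nonnegative entries, and
\[
(L+V)^{-1}\big(V+e^{-\beta t^+}+\delta^2\big)\le C .
\]
\end{theorem}

\begin{theorem}\label{thm:cons}
There is a deterministic number $\bar a=\bar a(n,\delta)=a_0+O(\delta+\eta)$ with the following property. For each $\phi\in C^3(\M)$, w.h.p.\ there is $\phi^*:P\to\mathbb R$ with
\[
|\phi^*-\phi|+|\delta^{-2}L\phi^*+\bar a\Delta_\M\phi|\le C\e\|\phi\|_{C^3}\quad\text{on }P .
\]
\end{theorem}

Near the connectivity threshold $\delta^{-2}L\phi$ is not even bounded. Theorem~\ref{thm:cons} repairs this by a small change of $\phi$, after which a barrier argument in the manner of \cite{SWO} applies.

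Several tools are borrowed. The two-scale expansion with a skew-symmetric flux corrector is classical \cite{JKO}. Freezing the metric in order to treat manifolds is suggested in \cite{AV1}. Estimating correctors through their sensitivity to resampling follows \cite{GO}. The level set arguments are those of De Giorgi and Stampacchia \cite{Sta}, and $\alpha_+$ is an analogue of the extrapolation length in transport theory \cite{BLP}. The central step here is a self-bounding estimate for the maximum of the corrector, which needs no large-scale regularity theory.

Section~\ref{sec:max} proves Theorem~\ref{thm:max}, and Section~\ref{sec:error} proves the error estimates. Both use Theorem~\ref{thm:cons}, whose proof is in Sections~\ref{sec:cons} and~\ref{sec:corr}. Section~\ref{sec:layer} treats the boundary layer, and Section~\ref{sec:disc} discusses sharpness.

\section{Maximum Principle (Theorem \ref{thm:max})}\label{sec:max}

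We start with a sampling estimate. Balls are geodesic and $\mathrm dy$ is the volume measure. Put
\[
\omega_\xi(y)=(\delta+\dist(y,\xi))^{1-k},\qquad G=\delta\eta\sqrt{n/\ln n}.
\]
Thus $G=\delta^{1-k/2}$ if $k\ge3$ and $G^2=\ln(1/\delta)$ if $k=2$. In both cases $\int\omega_\xi^2\dd y\le CG^2$ and $\delta^{1-k/2}\le G$.

By Bernstein's inequality, the average of $N$ independent copies of a variable bounded by $B$, with variance at most $s^2$, differs from its mean by at most
\begin{equation}\label{eq:bern}
C\big(s\sqrt{\ln n/N}+B\ln n/N\big)
\end{equation}
with probability at least $1-n^{-\gamma}$. Hence, for deterministic $f$,
\begin{equation}\label{eq:lln}
|f|\le\omega_\xi\quad\Longrightarrow\quad\Big|\int f\dd\nu-\int f\dd y\Big|\le C\delta\eta\quad\text{w.h.p.}
\end{equation}
In particular, the error is $O(\eta)$ if $|f|\le C\delta^{-k}1_{B(\xi,C\delta)}$. For a family with $|f_x|\le\omega_x$, the bound holds for all $x\in P$ at once: condition on $x$, whose own contribution is $O(\delta^{1-k}/n)$. By a union bound on a net, it also holds uniformly over families that are $n^C$-Lipschitz in a bounded finite-dimensional parameter.

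For $|\rho(x)|\le\rho_0$, write $y=\exp_x(\delta h)$ with the $h_1$-axis along $\nabla\rho(x)$. For bounded $h$,
\begin{equation}\label{eq:normal}
\frac{|x-y|^2}{\delta^2}=|h|^2+O(\delta^2),\quad \mathrm dy=\delta^k(1+O(\delta^2))\dd h,\quad t(y)=t(x)+h_1+O(\delta).
\end{equation}
Together with \eqref{eq:lln}, this gives for a fixed Lipschitz function $\Xi$, w.h.p.\ for all $x\in P$ with $|\rho(x)|\le\rho_0$,
\begin{equation}\label{eq:line}
|L[\Xi\circ t](x)-\A\Xi(t)|\le C(\delta+\eta)\operatorname{Lip}(\Xi;[t-C,t+C]).
\end{equation}

Now take $\Xi(t)=-e^{-\beta\max(t,-2)}$. Since $R_1$ is even and supported in $[-2,2]$,
\begin{equation}\label{eq:Xi}
\A\Xi(t)=e^{-\beta t}\int R_1(s)(\cosh\beta s-1)\dd s\ge ce^{-\beta t},\qquad t\ge0 .
\end{equation}
By \eqref{eq:line}, $L[\Xi\circ t]\ge ce^{-\beta t}-\delta^2$ on $P\cap\Omega$. For $\rho>\rho_0$ this holds because $L[\Xi\circ t]$ and $e^{-\beta t}$ are $O(e^{-c/\delta})$.

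Choose $\psi\in C^\infty(\M)$ with $-\Delta_\M\psi=1$ in $\Omega$ and $\psi=0$ on $\partial\D$. Theorem~\ref{thm:cons} gives
\begin{equation}\label{eq:psi}
L\psi^*\ge c\delta^2\quad\text{on }P\cap\Omega .
\end{equation}
So a combination $v_0=C_1\Xi\circ t+C_2\psi^*$ satisfies $Lv_0\ge e^{-\beta t}+\delta^2$ on $P\cap\Omega$ and $|v_0|+|Lv_0|\le C$ on $P$. Let $v=v_0+C_3$ with $C_3$ large. Since $V\ge\lambda_1$ on $P\cap\D$, we get
\[
1\le v\le C,\qquad(L+V)v\ge V+e^{-\beta t^+}+\delta^2\quad\text{on }P .
\]

Suppose that $(L+V)f\ge0$ and $\min f/v=-s<0$. Then $f+sv$ has minimum zero. At a minimum point $(L+V)(f+sv)\le0$, a contradiction. Thus $(L+V)f\ge0$ implies $f\ge0$. It follows that $L+V$ is invertible with nonnegative inverse, and the function in the theorem is at most $v$. \qed

\section{Error Estimate (Theorems \ref{thm:first} and \ref{thm:second})}\label{sec:error}

System \eqref{eq:wnll} reads $(L+V)u_\delta=F$, where
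\[
V(x)=\frac{\mu|\M|}n\sum_{y\in S}K_\delta(x,y),\qquad F(x)=\frac{\mu|\M|}n\sum_{y\in S}K_\delta(x,y)b(y).
\]
Let $T=2\sqrt{r_0}+1$. For small $\delta$ both kernels vanish when $\dist(x,y)\ge T\delta$. Let $\tilde u\in C^3(\M)$ extend $u|_{\overline\Omega}$.

\begin{proof}[Proof of Theorem~\ref{thm:first}]
By \eqref{eq:mu} and \eqref{eq:lln}, $V\ge c$ on $P\cap\D$. Put $\hat u=\tilde u^*+(u-\tilde u)$, so that $|\hat u-u|\le C\e\le C\delta$. Theorem~\ref{thm:cons} gives $|L\tilde u^*|\le C\delta^3+C\delta^21_\D$. The function $u-\tilde u$ is Lipschitz and vanishes in $\Omega$, so $|L(u-\tilde u)|\le C\delta1_{t\le T}$. Since $u$ is Lipschitz and equals $b$ on $S$, $|V\hat u-F|\le C\delta V$. Therefore
\[
|(L+V)\hat u-F|\le C\delta\,(V+e^{-t^+}+\delta^2),
\]
and Theorem~\ref{thm:max} gives $|\hat u-u_\delta|\le C\delta$. The events used involve only $P$.
\end{proof}

For the interior estimate we need the following lemma, proved in Section~\ref{sec:cons}.

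\begin{lemma}\label{lem:local}
W.h.p.\ the following holds. If $x_0\in P$, $r\le1$, $f\ge0$ on $P$ and $Lf=0$ on $P\cap B(x_0,r)$, then $f(x_0)\le Cr^{-k}\int f\dd\nu$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
The expectations of $V$ and $F$ over $S$ are
\[
\bar V(x)=\lambda\int_\D K_\delta(x,y)\dd y,\qquad\bar F(x)=\lambda\int_\D K_\delta(x,y)b(y)\dd y .
\]
We have $c1_\D\le\bar V\le C1_{t\le T}$. Let $\bar u=(L+\bar V)^{-1}\bar F$.

\emph{Step 1: expansion of $\bar u$.} Put
\[
u_a=u+\delta\sum_\pm p_\pm Y_\pm(t),\qquad\phi=\tilde u+\delta u_1,\qquad\hat u=u_a+\phi^*-\phi .
\]
We claim that
\begin{equation}\label{eq:res}
|(L+\bar V)\hat u-\bar F|\le C\e\,(e^{-\beta t^+}+\delta^2).
\end{equation}

Let $t(x)>T$. At $x$ and its neighbors, $\hat u=\phi^*+\delta\sum p_\pm(Y_\pm(t)-\alpha_\pm)$. Since $\phi$ is harmonic in $\Omega$, $|L\phi^*|\le C\delta^2\e$. Replacing $p_\pm$ by $p_\pm(x)$ in the sum changes $L\hat u(x)$ by $O(\delta^2e^{-\beta t})$. As $\A Y_\pm(t)=0$, \eqref{eq:line} bounds what remains by $C\e e^{-\beta t}$. For $\rho>\rho_0$ the sum is $O(e^{-c/\delta})$. This proves \eqref{eq:res} for $t>T$.

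Let $t(x)\le T$. The term $\phi^*-\phi$ contributes $O(\e)$. The function $u_a$ is $C$-Lipschitz, so by \eqref{eq:lln} it suffices to show that
\begin{equation}\label{eq:int}
\int_\M R_\delta(x,y)(u_a(x)-u_a(y))\dd y+\lambda\int_\D K_\delta(x,y)(u_a(x)-b(y))\dd y=O(\delta^2).
\end{equation}
If $t<-T$, then $u=b$ is smooth on the supports and contributes $O(\delta^2)$ by symmetry. Up to $O(\delta^2)$, the other terms contribute $\delta\sum p_\pm(x)(\A+\lambda U)Y_\pm(t)$. This vanishes by \eqref{eq:profile} and the evenness of $R_1,K_1$.

If $|t|\le T$, use \eqref{eq:normal} and the nearest point projection $\pi$ onto $\partial\D$. The vector $q=\nabla(b\circ\pi)(x)$ is orthogonal to the $h_1$-axis. Taylor's formula on each side of $\partial\D$ gives
\begin{align*}
u_a(y)&=b(\pi x)+\delta q\cdot h+\delta\sum_\pm p_\pm(x)\Theta_\pm(t+h_1)+O(\delta^2),\\
b(y)&=b(\pi x)+\delta q\cdot h+\delta p_-(x)(t+h_1)+O(\delta^2)\qquad(y\in\D).
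\end{align*}
On the support of $K_\delta$, the set $\D$ differs from $\{t+h_1\le0\}$ by a set of $h$-measure $O(\delta)$. The terms $q\cdot h$ integrate to zero, and the remaining terms of order $\delta$ cancel by \eqref{eq:profile}. This proves \eqref{eq:int} and \eqref{eq:res}. By Theorem~\ref{thm:max},
\begin{equation}\label{eq:ubar}
|\bar u-u_a|\le C\e .
\end{equation}

\emph{Step 2: random labels.} Condition on $P$. The difference $e=u_\delta-\bar u$ solves
\[
(L+V)e=Z:=F-\bar F-(V-\bar V)\bar u .
\]
Here $Z(x)$ is the centered average over $y\in S$ of $\lambda|\D|K_\delta(x,y)(b(y)-\bar u(x))$. By \eqref{eq:ubar}, $|b(y)-\bar u(x)|\le C\delta$ on the support of $K_\delta$. So \eqref{eq:bern} gives, w.h.p.\ on $P$,
\[
|V-\bar V|\le C\eta_S1_{t\le T},\qquad|Z|\le C\delta\eta_S1_{t\le T}.
\]
In particular $V\ge c$ on $P\cap\D$. Theorem~\ref{thm:max} gives $|e|\le C\delta\eta_S$, which proves \eqref{eq:global}.

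\emph{Step 3: averaging away from $\D$.} We also have $(L+\bar V)e=Z-(V-\bar V)e$. By Theorem~\ref{thm:max},
\[
e=(L+\bar V)^{-1}Z+O(\delta\eta_S^2).
\]
For $y\in\D$ put $\Pi_y=(L+\bar V)^{-1}K_\delta(\cdot,y)\ge0$. Since $(L+\bar V)1=\bar V$, we have $\int_\D\Pi_y\dd y=1/\lambda$. We show that $\Pi_y\le C/\delta$ on $P_r$.

With $\psi$ as in \eqref{eq:psi}, the function $\hat\psi=\psi^*-\psi1_\D$ is $O(\delta)$ on $\{t\le2T\}$. Hence $(L+\bar V)\hat\psi\ge c\delta^2-C\delta1_{t\le T}$. Theorem~\ref{thm:max} gives $c\delta^2(L+\bar V)^{-1}1\le\hat\psi+C\delta$. By symmetry of $L+\bar V$,
\[
\int\Pi_y\dd\nu=\int K_\delta(\cdot,y)\,(L+\bar V)^{-1}1\dd\nu\le C/\delta .
\]
As $L\Pi_y=0$ on $\{t>T\}$, Lemma~\ref{lem:local} gives the asserted bound.

For $x\in P_r$, the number $(L+\bar V)^{-1}Z(x)$ is a centered average over $y\in S$ of independent terms bounded by $C\delta\Pi_y(x)$. These terms are $O(1)$ and have variance $O(\delta)$. By \eqref{eq:bern}, the average is at most
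\[
C\big(\delta^{(k+1)/2}\eta_S+\delta^k\eta_S^2\big)\le C\delta(\delta+\eta_S^2)
\]
in absolute value. Since $u_a=u+\delta u_1+O(e^{-c/\delta})$ on $P_r$, \eqref{eq:interior} follows from \eqref{eq:ubar}.
\end{proof}

\section{Boundary Layer (Theorem \ref{thm:layer})}\label{sec:layer}

\emph{Comparison.} By \eqref{eq:Xi} with $\beta=1$, a bounded function $v=C_1\Xi+C_2\ge1$ satisfies $(\A+\lambda U)v\ge e^{-t^+}$. Since $\A|t|$ is bounded with compact support, $v_1=Cv+|t|$ satisfies $(\A+\lambda U)v_1>0$ for large $C$. Let $Y$ be continuous and bounded below, with $(\A+\lambda U)Y\ge0$. For $s>0$ the function $Y+sv_1$ attains its minimum, and this minimum cannot be negative. Hence $Y\ge0$. In particular, bounded solutions are unique.

\emph{Existence.} Each equation in \eqref{eq:profile} has the form $(\A+\lambda U)Y=f$, with $f$ Lipschitz and supported in $[-T,T]$. With $d_0=\int R_1$, this is
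\begin{equation}\label{eq:fix}
Y=\frac{R_1*Y+f}{d_0+\lambda U}.
\end{equation}
The right side is monotone in $Y$ and preserves $\{|Y|\le Cv\}$ for large $C$. Its iterates starting from $-Cv$ increase to a solution, which is Lipschitz by \eqref{eq:fix}.

\emph{Decay.} For $t<-T$, \eqref{eq:fix} gives $|Y(t)|\le\frac{d_0}{d_0+\lambda U(0)}\sup_{s\le t+2}|Y(s)|$. So $Y$ decays exponentially at $-\infty$, and $f_1=\A Y=f-\lambda UY$ decays exponentially at both ends.

The symbol of $\A$ is $\mathfrak a(\xi)=\int R_1(s)(1-\cos\xi s)\dd s=a_0\xi^2+O(\xi^4)$. It is entire and positive for real $\xi\ne0$. Since $R_1\in C^2_c$, it equals $d_0+O(|\xi|^{-2})$ in horizontal strips. Thus $1/\mathfrak a-1/d_0-1/(a_0\xi^2)$ is holomorphic and $O((1+|\xi|)^{-2})$ in a strip around $\mathbb R$. It is therefore the Fourier transform of an exponentially decaying function $E$, and
\[
\tilde Y=f_1/d_0-(2a_0)^{-1}|t|*f_1+E*f_1
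\]
solves $\A\tilde Y=f_1$. Tempered solutions of $\A w=0$ are affine, because the only real zero of $\mathfrak a$ is the double zero at the origin. So $Y-\tilde Y$ is affine, and $Y$ is exponentially close to an affine function at $+\infty$. That function is constant since $Y$ is bounded. Differentiating \eqref{eq:fix} and using $\int R_1'=0$ gives the decay of $Y'$.

\emph{The critical weight.} Let $\Theta,\Psi$ be the profiles $\Theta_+$ for two values $\lambda<\lambda'$. Comparison gives $0\le\Psi\le\Theta$. By antisymmetry,
\[
\int_{-\infty}^N(\Psi\A\Theta-\Theta\A\Psi)\dd t=\iint_{t<N<s}R_1(s-t)\big(\Theta(t)\Psi(s)-\Psi(t)\Theta(s)\big)\dd s\dd t .
\]
Letting $N\to\infty$ yields
\[
(\lambda'-\lambda)\int U\Theta\Psi\dd t=a_0\big(\alpha_+(\lambda)-\alpha_+(\lambda')\big).
\]
The integral is locally bounded in $\lambda,\lambda'$, by monotonicity of the profiles. It is positive, since $U\Psi\equiv0$ would make $\Psi$ affine. So $\alpha_+$ is continuous and strictly decreasing.

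Let $w=(t-\frac12)^++\frac14$. Then $\A w\ge-C1_{t\le5/2}$. Also $U(5/2)>0$, because $K_1>0$ on $(-2\sqrt2,2\sqrt2)$. For large $\lambda$, therefore, $(\A+\lambda U)w\ge0$. Hence $\Theta_+\le w$ and $\alpha_+\le-1/4$.

Now let $w=\ln(1+e^{t+1})$. This function is convex, and $\min_{[t-2,t+2]}w''\ge cw(t)$ for $t\le T$. So $\A w\le-cw1_{t\le T}$. For small $\lambda$, therefore, $\Theta_+\ge w$ and $\alpha_+\ge1$. Thus $\alpha_+$ has exactly one zero. \qed

\section{Corrected Consistency (Theorem \ref{thm:cons})}\label{sec:cons}

Double integrals are now taken against $\mathrm d\nu(x)\dd\nu(y)$. Put
\[
\E(f,v)=\frac1{2\delta^2}\iint R_\delta(x,y)(f(y)-f(x))(v(y)-v(x))=\delta^{-2}\int v\,Lf\dd\nu .
\]
Expanding the products gives the following identity, valid for any symmetric kernel:
\begin{equation}\label{eq:cacc}
\E(\varsigma f,\varsigma f)=\E(f,\varsigma^2f)+\frac1{2\delta^2}\iint R_\delta(x,y)f(x)f(y)(\varsigma(y)-\varsigma(x))^2 .
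\end{equation}

\subsection{Discrete inequalities}

Call $\nu$ \emph{$\Lambda$-regular} if $\Lambda^{-1}\le\nu(B)/|B|\le\Lambda$ for every ball $B$ of radius $\delta/4$. Chernoff's bound, applied to slightly smaller and larger balls centered on a net, shows that $\nu$ is 2-regular with probability at least $1-e^{-cn\delta^k}$. In this subsection $\nu$ is 3-regular. For $s\in\{1,2\}$ put
\[
D_s(v)^s=\delta^{-k-s}\iint_{\dist(x,y)\le\delta}|v(y)-v(x)|^s,\qquad\|v\|_{1,s}=D_s(v)+\|v\|_{L^s(\nu)} .
\]
Then $\E(v,v)\ge cD_2(v)^2$. The next lemma also holds on a flat torus, with the same proof.

\begin{lemma}\label{lem:disc}
There is a linear map $v\mapsto Iv$ into smooth functions such that:
\begin{itemize}
\item[(a)] $\|\nabla Iv\|_{L^s}\le CD_s(v)$ and $\|Iv\|_{L^1}\le C\|v\|_{L^1(\nu)}$. Also, enlarging the domain in $D_s$ to $\dist(x,y)\le6\delta$ changes $D_s$ by a bounded factor.
\item[(b)] The function $O_v(\xi)=\delta^{-k-1}\int_{B(\xi,6\delta)}|v-Iv(\xi)|\dd\nu$ satisfies
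\[
\|O_v\|_{L^s(\nu+\mathrm d\xi)}+\delta^{k/s}\sup O_v\le CD_s(v).
\]
\item[(c)] If $v\ge0$ and $\nu(v>0)\le A$, then
\[
\|v\|_{1,1}\le CA^{1/2}\|v\|_{1,2},\qquad\int v\dd\nu\le C(\delta+A^{1/k})\|v\|_{1,1}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\{z_i\}$ be a maximal $\delta/4$-separated set, $B_i=B(z_i,\delta/4)$, and $v_i$ the $\nu$-average of $v$ on $B_i$. Take a smooth partition of unity $\pi_i$, supported in $B(z_i,\delta/2)$, with $\pi_i\ge c$ on $B_i$ and $|\nabla\pi_i|\le C/\delta$. Set $Iv=\sum v_i\pi_i$.

Let $o_i^s$ be $\delta^{-2k}\iint|v(y)-v(x)|^s$, taken over pairs in $B(z_i,20\delta)$ at distance at most $\delta$. Bounded overlap gives $\sum\delta^ko_i^s\le C\delta^sD_s(v)^s$. Points of two intersecting balls $B_j,B_l$ are within distance $\delta$. If $\dist(z_i,z_j)\le10\delta$, then $B_i$ and $B_j$ are joined along a geodesic by a chain of boundedly many intersecting balls. Jensen's inequality therefore gives, for such $j$,
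\[
|v_j-v_i|^s+\delta^{-k}\int_{B_j}|v-v_i|^s\dd\nu\le Co_i^s .
\]
In particular $|Iv-v_i|+\delta|\nabla Iv|+\delta O_v\le Co_i$ on $B_i$. Summation gives (a), (b), and $\int|v-Iv|\dd\nu\le C\delta D_1(v)$.

The first bound in (c) is the Cauchy--Schwarz inequality. With $q=k/(k-1)$, H\"older's inequality gives $\int v\dd\nu\le C\delta D_1(v)+A^{1/k}\|Iv\|_{L^q(\nu)}$. As $v_i\ge0$, the $L^q$ norms of $Iv$ for $\nu$ and for the volume are both comparable to $(\sum\delta^kv_i^q)^{1/q}$. The Sobolev inequality and (a) finish the proof.
\end{proof}

\begin{lemma}\label{lem:stamp}
If $|\E(e,v)+\int ev\dd\nu|\le\|v\|_{1,1}$ for all $v$, then $|e|\le C$ on $P$.
\end{lemma}

\begin{proof}
For $s\ge0$ let $v=(e-s)^+$, $A(s)=\nu(e>s)$ and $N(s)=\int v\dd\nu$. Testing with $v$ gives $\|v\|_{1,2}^2\le C\|v\|_{1,1}$. By (c), $\|v\|_{1,1}\le CA$ and $N\le C(\delta+A^{1/k})A$. In particular $N(0)\le C$.

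Fix a small $c_1>0$. Since $N'=-A$, we have $(N^{1/(k+1)})'\le-c$ as long as $A\ge c_1\delta^k$. So $A(s_0)<c_1\delta^k$ for some $s_0\le C$. Suppose that $e$ is maximal at $x$ and $e(x)>s_0$. Then
\[
Le(x)\ge\delta_0\delta^{-k}\big(\nu(B(x,\delta/4))-A(s_0)\big)(e(x)-s_0)\ge c(e(x)-s_0).
\]
Testing with the indicator of $x$ gives $Le(x)\le C\delta$. Thus $e\le C$. The same argument applies to $-e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Assume $f(x_0)>0$. Let $x_1$ maximize $(r-\dist(x,x_0))^kf(x)$ over $P\cap B(x_0,r)$. Put $4s=r-\dist(x_1,x_0)$ and normalize $f(x_1)=1$. Then $f\le2^k$ on $B(x_1,2s)$, and it suffices to prove $\int f\dd\nu\ge cs^k$. If $s\le6\delta$, this follows from $Lf(x_1)=0$.

Otherwise put $B_j=B(x_1,(1+2^{-j})s/2)$, $l_j=(3-2^{-j})/4$ and $A_j=\nu(B_j\cap\{f>l_j\})$. The equation at $x_1$ gives $1\le3/4+C\delta^{-k}A_j$, so $A_j\ge c\delta^k$ for all $j$. Let $w=(f-l_j)^+$, so that $Lw\le0$ on $B_j$. Let $\varsigma$ be a $C2^j/s$-Lipschitz cutoff equal to $1$ on $B_{j+1}$ and $0$ outside $B_j$. By \eqref{eq:cacc}, $\|\varsigma w\|_{1,2}\le C2^js^{-1}A_j^{1/2}$. Now (c) gives
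\[
A_{j+1}\le C4^js^{-1}A_j^{1+1/k}.
\]
If $A_0/s^k$ were smaller than a suitable constant, induction would give $A_j\le4^{-kj}A_0\to0$. Hence $A_0\ge cs^k$.
\end{proof}

\subsection{Correctors}

In normal coordinates, replace $x_1$ by $\int_0^{x_1}\sqrt{\det g}$, where $g$ is the metric. The new chart preserves volume. By compactness there are a cube $Q=[-l/2,l/2)^k$ and finitely many such charts $\Phi$, defined near $\overline Q$, in which
\[
\det g=1,\qquad\tfrac12\le g\le2,\qquad\Delta_\M\phi=\nabla\cdot(g^{-1}\nabla\phi),
\]
and such that the interiors of the sets $\Phi(Q/2)$ cover $\M$.

Identify opposite faces of $Q$ to get a flat torus $\T$, and write $\nu$ also for the pullback of $\nu$ to $\T$. Its mean is Lebesgue measure. Its law is translation invariant and is the same for all charts. Estimate \eqref{eq:lln} and the regularity bound remain valid on $\T$. We write $h=y-x$ for nearby points, and $\bar f$ for the Lebesgue mean of $f$ on $\T$.

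For a constant symmetric matrix with $\frac12\le g\le2$, let $w_g(h)=\delta^{-k}R(h^Tgh/4\delta^2)$. This kernel is at least $\delta_0\delta^{-k}$ for $|h|\le\delta$ and vanishes for $|h|\ge3\delta$. For $W=w_g$ and $p\in\mathbb R^k$, the \emph{corrector} $\chi:\T\to\mathbb R$ is defined by $\bar\chi=0$ and
\begin{equation}\label{eq:chi}
\int J(x,y)\dd\nu(y)=0\quad(x\in\T),\qquad J(x,y)=W(h)\big(p\cdot h+\chi(y)-\chi(x)\big).
\end{equation}

Let $\theta$ be a standard even mollifier at scale $\delta$, supported in $B(0,\delta)$. Define
\[
\Gamma_\xi(x,y)=h\int_0^1\theta(x+sh-\xi)\dd s,\qquad j(\xi)=\frac1{2\delta^2}\iint J\,\Gamma_\xi .
\]
For smooth $f$,
\begin{equation}\label{eq:Gamma}
\int\nabla f(\xi)\cdot\Gamma_\xi(x,y)\dd\xi=\theta*f(y)-\theta*f(x).
\end{equation}
Since $J$ is antisymmetric, \eqref{eq:chi} implies $\nabla\cdot j=0$. Let $\Delta^{-1}$ be convolution with the mean zero Green function of $\T$. The skew-symmetric field $\sigma_{il}=\Delta^{-1}(\partial_lj_i-\partial_ij_l)$ then satisfies
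\begin{equation}\label{eq:sigma}
\sum_l\partial_l\sigma_{il}=j_i-\bar j_i,\qquad\bar\sigma=0 .
\end{equation}
The gradient of the Green function is $O(|x|^{1-k})$. So $H=\nabla\Delta^{-1}\theta$ satisfies
\begin{equation}\label{eq:H}
|H(x-\xi)|\le C\omega_\xi(x),\qquad\theta*f(x)=\bar f+\int H(x-\xi)\cdot\nabla f(\xi)\dd\xi .
\end{equation}
The following theorem is proved in Section~\ref{sec:corr}.

\begin{theorem}\label{thm:corr}
There is a deterministic $\bar a=a_0+O(\delta+\eta)$, the same for all charts, such that w.h.p.\ the following holds for all $g$ and all $|p|\le1$. The corrector exists and is unique. The fields $\chi,\sigma$ are linear in $p$ and $C^1$ in $g$, and
\[
|\chi|+|\partial_g\chi|+|\sigma|+|\partial_g\sigma|\le C\delta\eta\quad\text{on }\T .
\]
If $\det g=1$, then also $|\bar j-\bar ag^{-1}p|\le C\e$.
\end{theorem}

\subsection{Two-scale expansion}

We prove Theorem~\ref{thm:cons}. By a partition of unity, we may assume that $\phi$ is supported in one set $\Phi(Q/2)$ and that $\|\phi\|_{C^3}\le1$. We work in this chart. A superscript $z$ denotes the objects above for $g=g(z)$ and $p=\nabla\phi(z)$. Put
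\[
\phi^\sharp(x)=\phi(x)+\chi^x(x),
\]
extended by zero. We will show that w.h.p., for all $v:P\to\mathbb R$,
\begin{equation}\label{eq:weak}
\Big|\E(\phi^\sharp,v)+\bar a\int v\,\Delta_\M\phi\dd\nu\Big|\le C\e\|v\|_{1,1}.
\end{equation}
This suffices. Indeed, solve $(\delta^{-2}L+1)e=\delta^{-2}L\phi^\sharp+\bar a\Delta_\M\phi$. Lemma~\ref{lem:stamp} gives $|e|\le C\e$, and $\phi^*=\phi^\sharp-e$ satisfies $\delta^{-2}L\phi^*+\bar a\Delta_\M\phi=e$.

\emph{Step 1: freezing the metric.} Only pairs with $|h|\le3\delta$ near the support of $\phi$ matter. Write $J^z=w^zd^z$, where $d^z=\nabla\phi(z)\cdot h+\chi^z(y)-\chi^z(x)$. Expansion about the midpoint gives $|\Phi(y)-\Phi(x)|^2=h^Tg(x+h/2)h+O(\delta^4)$. Using $R\in C^2$, the trapezoidal rule and Theorem~\ref{thm:corr}, we get
\[
R_\delta(x,y)=\tfrac12(w^x+w^y)+O(\delta^{2-k}),\qquad\phi^\sharp(y)-\phi^\sharp(x)=\tfrac12(d^x+d^y)+O(\delta\e).
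\]
Moreover $d^z=O(\delta)$, $d^x-d^y=O(\delta^2)$ and $w^x-w^y=O(\delta^{1-k})$. Hence
\[
R_\delta(x,y)(\phi^\sharp(y)-\phi^\sharp(x))=\tfrac12(J^x+J^y)(x,y)+O(\delta^{1-k}\e).
\]
By antisymmetry of each $J^z$ and Lemma~\ref{lem:disc}(a),
\[
\E(\phi^\sharp,v)=\mathcal B(v)+O(\e)D_1(v),\qquad\mathcal B(v)=\frac1{2\delta^2}\iint J^x(x,y)(v(y)-v(x)).
\]

\emph{Step 2: smoothing the test function.} By \eqref{eq:chi} and antisymmetry,
\[
\mathcal B(v)=-\int qv\dd\nu,\qquad q(x)=\frac1{2\delta^2}\int(J^y-J^x)(x,y)\dd\nu(y).
\]
Let $J_0^z(h)=w^z(h)\nabla\phi(z)\cdot h$. Its first two $z$-derivatives are $O(\delta^{1-k})$. By Theorem~\ref{thm:corr}, $\nabla_z(J^z-J_0^z)=O(\delta^{1-k}\eta)$. So for $|z'-z|\le C\delta$,
\begin{equation}\label{eq:Jz}
J^{z'}-J^z=(z'-z)\cdot\nabla_zJ_0^z+O(\delta^{1-k}\e).
\end{equation}
As $\det g=1$, a linear change of variables gives
\[
\frac1{2\delta^2}\int hJ_0^z(h)\dd h=a_0g(z)^{-1}\nabla\phi(z).
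\]
Take the divergence in $z$. With \eqref{eq:Jz} and \eqref{eq:lln}, this shows that $q=a_0\Delta_\M\phi+O(\delta+\eta)$ at all sample points. Thus $|\bar a\Delta_\M\phi-q|\le C(\delta+\eta)$.

Let $f=\varsigma Iv$, where $\varsigma$ is a smooth cutoff supported inside $Q$ and equal to $1$ on $\frac34Q$. By Lemma~\ref{lem:disc}(a),(b),
\[
\|f\|_{W^{1,1}(\T)}\le C\|v\|_{1,1},\qquad\int_{\frac23Q}|v-\theta*f|\dd\nu\le C\delta\int O_v\dd\xi\le C\delta D_1(v).
\]
So replacing $v$ by $\theta*f$ in $\int(\bar a\Delta_\M\phi-q)v\dd\nu$ costs $O(\e)D_1(v)$. It remains to prove
\begin{equation}\label{eq:remain}
\Big|\mathcal B(\theta*f)+\bar a\int(\theta*f)\Delta_\M\phi\dd\nu\Big|\le C\e\|f\|_{W^{1,1}} .
\end{equation}

\emph{Step 3: the flux.} By \eqref{eq:Gamma}, $\mathcal B(\theta*f)=\int\nabla f\cdot\tilde j\dd\xi$, where $\tilde j(\xi)=\frac1{2\delta^2}\iint J^x\,\Gamma_\xi$. By \eqref{eq:Jz},
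\[
\tilde j(\xi)=j^\xi(\xi)+\frac1{2\delta^2}\iint\big[(x-\xi)\cdot\nabla_zJ_0^z(h)|_{z=\xi}\big]\Gamma_\xi(x,y)+O(\e).
\]
The last integrand, with its prefactor, is deterministic, $n^C$-Lipschitz, $O(\delta^{1-2k})$, and supported where $x,y\in B(\xi,C\delta)$. It is odd under reflection of both $x$ and $y$ through $\xi$, so its Lebesgue integral is zero. Apply \eqref{eq:lln} in $y$, uniformly in $(x,\xi)$, and then in $x$. This gives $\tilde j(\xi)=j^\xi(\xi)+O(\e)$ for all $\xi$.

By \eqref{eq:sigma}, the chain rule and Theorem~\ref{thm:corr},
\[
j_i^\xi(\xi)=\bar a\,(g^{-1}\nabla\phi)_i(\xi)+\sum_l\frac{\partial}{\partial\xi_l}\big[\sigma_{il}^\xi(\xi)\big]+O(\e).
\]
The sum integrates to zero against $\nabla f$, by skew-symmetry. Also $g^{-1}\nabla\phi=\theta*(g^{-1}\nabla\phi)+O(\delta^2)$. Integration by parts now gives
\[
\mathcal B(\theta*f)=-\bar a\int(\theta*f)\Delta_\M\phi\dd x+O(\e)\|\nabla f\|_{L^1}.
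\]
Finally apply \eqref{eq:lln} to $\Delta_\M\phi$ and, uniformly in $\xi$, to $H(\cdot-\xi)\Delta_\M\phi$. By \eqref{eq:H},
\[
\Big|\int(\theta*f)\Delta_\M\phi\,(\mathrm d\nu-\mathrm dx)\Big|\le C\delta\eta\|f\|_{W^{1,1}} .
\]
This proves \eqref{eq:remain}. None of the events used depends on $v$, so \eqref{eq:weak} follows. \qed

\section{Corrector bound}\label{sec:corr}

This section proves Theorem~\ref{thm:corr}. Let $Z$ be a real function of $n$ independent variables, and let $Z^{(i)}$ be its value after the $i$th variable is resampled. Put $\mathcal V(Z)=\sum_i\mathbb E'[((Z-Z^{(i)})^+)^2]$, where $\mathbb E'$ averages over the new variable. For bounded $Z$ and $\kappa\ge0$, the Efron--Stein and modified logarithmic Sobolev inequalities \cite[Theorems 3.1 and 6.15]{BLM} give
\begin{equation}\label{eq:blm}
\operatorname{Var}Z\le\mathbb E\mathcal V(Z),\qquad
\kappa\mathbb E[Ze^{\kappa Z}]-\mathbb Ee^{\kappa Z}\ln\mathbb Ee^{\kappa Z}\le\kappa^2\mathbb E[e^{\kappa Z}\mathcal V(Z)].
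\end{equation}
We need a consequence that tolerates an exceptional event.

\begin{lemma}\label{lem:conc}
Let $s\ge8$ and $B>0$. If $\mathbb P(\mathcal V(Z)>B^2)\le e^{-s^2}/n$, then for any median $Z_0$ of $Z$,
$\mathbb P(Z\ge Z_0+sB)\le e^{-s^2/16}$.
\end{lemma}

\begin{proof}
Take $B=1$ and $X=\min((Z-Z_0)^+,s)$. Then $\mathcal V(X)\le\min(\mathcal V(Z),ns^2)$. For $0\le\kappa\le s/4$,
\[
\mathbb E[e^{\kappa X}\mathcal V(X)]\le\mathbb Ee^{\kappa X}+s^2e^{-3s^2/4}\le2\mathbb Ee^{\kappa X}.
\]
So $\operatorname{Var}X\le2$. Since $\mathbb P(X=0)\ge1/2$, it follows that $\mathbb EX\le2$. By \eqref{eq:blm}, the derivative of $\kappa^{-1}\ln\mathbb Ee^{\kappa X}$ is at most $2$. Hence $\mathbb Ee^{\kappa X}\le e^{2\kappa+2\kappa^2}$. Apply Markov's inequality with $\kappa=s/4$.
\end{proof}

\emph{Step 1: complex kernels.} To obtain derivatives in $g$ from Cauchy's estimate, we consider \eqref{eq:chi} for
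\[
W=w_g+\zeta\,\partial_sw_{g+s\dot g}\big|_{s=0},\qquad\dot g=\dot g^T,\quad|\dot g|\le1,\quad\zeta\in\mathbb C,\quad|\zeta|\le\zeta_0 .
\]
These kernels are even, vanish for $|h|\ge3\delta$, and satisfy $|W|+\delta|\nabla W|\le C\delta^{-k}$. Let $L_W$ and $\E_W$ be the corresponding operator and bilinear form on $\T$. If $\zeta_0$ is a small constant and $\nu$ is 3-regular, then by Lemma~\ref{lem:disc}(a),
\[
\operatorname{Re}\E_W(v,v^\dagger)\ge cD_2(v)^2,\qquad|\deg(\xi)|\ge c .
\]
Here $v^\dagger$ is the complex conjugate and $\deg(\xi)=\int W(y-\xi)\dd\nu(y)$.

The sample graph with edges of length at most $\delta$ is connected, so the oscillation of $v$ on the sample is at most $n^CD_2(v)$. Consequently, if $\int f\dd\nu=0$, the problem $L_We=f$ on $\T$, $\bar e=0$, has a unique solution, and $\sup|e|\le n^C\sup|f|$. To see this, solve on the sample by coercivity; the equation then determines $e$ elsewhere.

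Thus $\chi,\sigma,\bar j$ are well defined. They are $n^C$-Lipschitz in $(\xi,g,\dot g,\zeta)$ and depend holomorphically on $W$. If $\nu$ is not 3-regular, we set them equal to zero. Fix $W$ and $p$, and put
\[
M=\delta+\sup|\chi|,\qquad\tau^2=\frac{G^2}{n\delta^2}=\frac{\eta^2}{\ln n}.
\]

\emph{Step 2: resampling one point.} Let $\nu$ be 2-regular and move one point from $y_0$ to $y_1$. Primes refer to the new configuration, which is 3-regular. If $y_0$ or $y_1$ lies outside the chart, the terms involving it are omitted.

Let $Z$ be $\chi(\xi)$, an entry of $\sigma(\xi)$, or an entry of $\bar j$. We claim that
\begin{equation}\label{eq:sens}
|Z'-Z|\le\frac{CM'}{n\delta}\big(N(y_0)+N(y_1)\big),\qquad\|N\|_{L^2(\nu+\mathrm dy)}+\delta^{k/2}\sup N\le CG,
\end{equation}
where the function $N\ge0$ may depend on $\nu$ and $\xi$, but not on $y_0,y_1$.

We have $|J'|\le CM'\delta^{-k}$. Subtracting the two equations \eqref{eq:chi} shows that $e=\chi'-\chi$ solves
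\[
L_We=f:=f_1-f_0,\qquad f_i(x)=\frac{|\M|}nJ'(x,y_i).
\]
We first find a linear functional $\ell$, independent of $y_0,y_1$, such that
\begin{equation}\label{eq:ell}
|\ell(v)|\le CGD_2(v),\qquad|Z'-Z-\ell(e)|\le\frac{CM'}{n\delta}\big(\omega_\xi(y_0)+\omega_\xi(y_1)\big).
\end{equation}

For $Z=\chi(\xi)$, let $\ell_\xi(v)=\deg(\xi)^{-1}\int W(y-\xi)v(y)\dd\nu(y)$. Then $e(\xi)=\ell_\xi(e)+f(\xi)/\deg(\xi)$. By Lemma~\ref{lem:disc} and \eqref{eq:H},
\[
|\ell_\xi(v)-\theta*Iv(\xi)|\le C\delta\sup O_v\le CGD_2(v),\qquad|\theta*Iv(\xi)-\overline{Iv}|\le CGD_2(v).
\]
Since $\bar e=0$ and $\omega_\xi\ge c$, the functional $\ell=\ell_\xi-|\T|^{-1}\int\ell_{\xi'}\dd\xi'$ satisfies \eqref{eq:ell}.

In the other cases $Z=\frac1{2\delta^2}\iint J\Lambda$ with a deterministic function $\Lambda(x,y)$. For $\bar j_i$ it is $h_i/|\T|$. For $\sigma_{il}(\xi)$ it is $\int_0^1(h_iH_l-h_lH_i)(\xi-x-sh)\dd s$. In both cases $|\Lambda|\le C\delta\omega_\xi(x)$ for $|h|\le3\delta$. Take
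\[
\ell(v)=\frac1{2\delta^2}\iint W(h)(v(y)-v(x))\Lambda(x,y).
\]
The first bound in \eqref{eq:ell} follows from Cauchy--Schwarz, as $\int\omega_\xi^2\dd\nu\le CG^2$ by regularity. The second holds because $Z'-Z-\ell(e)$ is the integral of $J'\Lambda/(2\delta^2)$ against $\nu'\otimes\nu'-\nu\otimes\nu$.

By coercivity there is $v$ with $\E_W(\cdot,v)=\ell$ and $D_2(v)\le CG$. Then $\ell(e)=\delta^{-2}\int fv\dd\nu$. By \eqref{eq:chi} at $y_i$, $\int f_i\dd\nu'=0$. If only one of $y_0,y_1$ is present, or if $|y_0-y_1|\ge3\delta$, then $f_i$ vanishes on the support of $\nu'-\nu$, and so $\int f_i\dd\nu=0$. Otherwise $f$ is supported in $B(y_0,6\delta)$, and $\int f\dd\nu=\int L_We\dd\nu=0$. In either case we may subtract local constants from $v$, which gives
\[
|\ell(e)|\le\frac{CM'}{n\delta}\big(O_v(y_0)+O_v(y_1)\big).
\]
By Lemma~\ref{lem:disc}(b), \eqref{eq:sens} holds with $N=O_v+\omega_\xi$.

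Since $\delta^{-k/2}\le G/\delta$, \eqref{eq:sens} implies $|M'-M|\le C\tau^2M'$. So $M/2\le M'\le2M$. Squaring \eqref{eq:sens} and summing over the sample gives, for every 2-regular $\nu$ and every $\xi$,
\begin{equation}\label{eq:var}
\sum_i\mathbb E'|Z-Z^{(i)}|^2\le\frac{CM^2}{n\delta^2}\int N^2\,(\mathrm d\nu+\mathrm dy)\le CM^2\tau^2 .
\end{equation}

\emph{Step 3: closing the estimate.} Use \eqref{eq:var} at a point $\xi$ where $|\chi|$ is maximal. There $M-M'\le|\chi(\xi)-\chi'(\xi)|$, so $\mathcal V(\ln M)\le C\tau^2$ for 2-regular $\nu$. As $\tau^{-2}\le n\delta^k$, Lemma~\ref{lem:conc} applies to $\ln M$ with $s=c/\tau$. If $M_0$ is a median of $M$, it gives
\[
\mathbb P(M>3M_0)\le e^{-c/\tau^2}=n^{-c/\eta^2}.
\]
So the left side of \eqref{eq:var} is at most $CM_0^2\tau^2$ outside an event of probability $2n^{-c/\eta^2}$. Apply Lemma~\ref{lem:conc} to $\pm\operatorname{Re}Z$ and $\pm\operatorname{Im}Z$ with $s=C\sqrt{\ln n}$. W.h.p., $Z$ is within $CM_0\eta$ of a constant that depends only on its law.

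By translation invariance, this constant does not depend on $\xi$. A net makes the bound uniform in $\xi$. Since $\bar\chi=0$ and $\bar\sigma=0$, the constants for $\chi$ and $\sigma$ are themselves $O(M_0\eta)$. Therefore, w.h.p.,
\[
\sup|\chi|+\sup|\sigma|\le CM_0\eta .
\]
In particular $M_0\le\delta+CM_0\eta$, and so $M_0\le2\delta$ for small $\eta$.

A net in $(g,\dot g,\zeta)$ and linearity in $p$ make the resulting bound $C\delta\eta$ uniform in all parameters. The $\zeta$-derivative at $\zeta=0$ equals the $g$-derivative in the direction $\dot g$. Cauchy's estimate on $|\zeta|\le\zeta_0$ thus proves the first bound in Theorem~\ref{thm:corr}.

\emph{Step 4: the effective coefficient.} Now let $W=w_g$. Step 3 gives a deterministic matrix $a(g)$, the same for all charts, with $\bar j=a(g)p+O(\delta\eta)$ w.h.p. Let $\varphi$ be smooth on $\T$ with $\int\varphi=1$ and $\|\varphi\|_{C^2}\le C$. By \eqref{eq:sigma}, $\int\varphi j=\bar j+O(\delta\eta)$. Since $|J|\le C\delta^{1-k}$, the midpoint rule gives
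\begin{equation}\label{eq:loc}
\frac1{2\delta^2}\iint J(x,y)\,h\,\varphi(x+h/2)=a(g)p+O(\e).
\end{equation}
So $a(g)$ can be read off from any fixed ball.

Let $\det g=1$, $A^TA=g$ and $B=B(0,l/4)$. Then $AB\subset Q$ and $|AB|=|B|$. Build a second sample by replacing each point $x\in B$ by $Ax$, and each point of $Q\setminus B$ by an independent uniform point of $Q\setminus AB$. It has the same law as the first. Let $\chi,J$ belong to the first sample and $(g,A^Tp)$. Let $\hat\chi,\hat J$ belong to the second sample and $(\mathrm{Id},p)$. With $e(x)=\hat\chi(Ax)-\chi(x)$,
\[
\hat J(Ax,Ay)-J(x,y)=w_g(h)(e(y)-e(x)),\qquad x,y\in B .
\]
Hence, w.h.p., $L_{w_g}e=0$ on $\frac34B$ and $|e|\le C\delta\eta$. Take a cutoff $\varsigma$ supported in $\frac34B$ and equal to $1$ on $\frac12B$. By \eqref{eq:cacc}, $\E_{w_g}(\varsigma e,\varsigma e)\le C\delta^2\eta^2$.

Choose $\varphi$ supported in $\frac14B$. Apply \eqref{eq:loc} with $\varphi$ to the first sample, and with $\varphi\circ A^{-1}$ to the second. The Cauchy--Schwarz inequality gives
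\[
a(\mathrm{Id})=Aa(g)A^T+O(\e).
\]
This relation between deterministic matrices holds on an event of positive probability, so it holds. Taking $g=\mathrm{Id}$ and averaging over orthogonal $A$ gives $a(\mathrm{Id})=\bar a\,\mathrm{Id}+O(\e)$, where $\bar a=\operatorname{tr}a(\mathrm{Id})/k$. Therefore $a(g)=\bar ag^{-1}+O(\e)$. A net makes the bound on $\bar j$ uniform in $g$.

Finally, for $g=\mathrm{Id}$ we have $J=w_g(h)\,p\cdot h+O(\delta^{1-k}\eta)$. So \eqref{eq:lln} gives $\bar j=a_0p+O(\eta)$, and $\bar a=a_0+O(\delta+\eta)$. \qed

\section{Discussion and Future Works}\label{sec:disc}

The order $\mu\sim n/m$ found in \cite{SWO} yields first order accuracy, and for $k\ge3$ it does so on graphs of logarithmic degree. The constant in front of $n/m$ determines the leading bias. For classification, $\lambda_*$ removes that bias away from $\D$.

The order $\delta$ in Theorem~\ref{thm:first} cannot be improved. In the setting of Theorem~\ref{thm:second}, suppose that $p_+\ne p_-$ at some $x_0\in\partial\D$. The profiles $\Theta_\pm$ are $C^1$ by \eqref{eq:profile}. So $p_+(x_0)Y_++p_-(x_0)Y_-$ has a corner at $0$ and is not identically zero. Hence $|p_+Y_+(t)+p_-Y_-(t)|\ge c$ on a set of volume at least $c\delta$, which meets $P$ w.h.p. By \eqref{eq:global}, $\max_P|u_\delta-u|\ge c\delta$ once $\delta,\eta,\eta_S$ are small. This holds for every fixed $\lambda$, including $\lambda_*$.

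Two cases are not covered here. The proof of Theorem~\ref{thm:cons} uses the uniform distribution of $P$; for a variable density we expect $\bar a$ to vary in space and to produce a further bias. Also, as in \cite{SWO}, the labels must cover $\D$ at scale $\delta$. It would be of practical interest to choose the critical weight from the data, since it involves the ratio $|\D|/|\M|$. The Richardson extrapolation in Corollary~\ref{cor} does not need this ratio.

\end{document}
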